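\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\operatorname{PolyPlace}}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\SmS}{SS}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Smooth Sensitivity Without the Smoothness Parameter:\\ The Price Is $1+\Theta(\gamma/\eps)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hlad\'ik and T\v{e}tek showed that $\pp$ noise, scaled to the $\gamma$-smooth sensitivity, is $\eps$-differentially private and has variance within a factor $1+O(\gamma/\eps)$ of equally scaled Laplace noise. The smoothness parameter $\gamma$ must be fixed in advance, although its best value depends on the private data.

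We give one explicit $\eps$-differentially private mechanism that has this guarantee for all $\gamma$ at once. On every dataset and for every $\gamma<\eps$, each quantile of its error exceeds that of $\pp$ by a factor depending only on $\gamma$ and $\eps$. This factor is at most $1+\gamma/(2\eps)+O(\gamma^2/\eps^2)$ as $\gamma/\eps\to0$. In particular, the mechanism is never worse than the Laplace mechanism. For small $\eps$, we prove that a factor $1+\Omega(\gamma/\eps)$ is unavoidable, even when competing with only two values of $\gamma$.

On some inputs, our variance is smaller by an unbounded factor than that of any symmetric noise distribution for smooth sensitivity, even with $\gamma$ tuned to the input.
\end{abstract}

\section{Introduction}
The Laplace mechanism answers a numerical query under $\eps$-differential privacy ($\eps$-DP) with variance $2\Delta^2/\eps^2$, where $\Delta$ is the global sensitivity. Many queries are far less sensitive on typical inputs than in the worst case. The $\gamma$-smooth sensitivity $\SmS_q^\gamma(D)$ of Nissim, Raskhodnikova and Smith \cite{NRS} exploits this. Hlad\'ik and T\v{e}tek \cite{HT} proved that it can replace $\Delta$ with no loss in the leading constant. For fixed $0<\gamma<\eps$, adding the noise $\pp(\SmS_q^\gamma(D)/\gamma,\eps/\gamma)$ is $\eps$-DP, and as $\gamma/\eps\to0$ its variance is
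\begin{equation}\label{eq:HT}
(1+O(\gamma/\eps))\,\frac{2\SmS_q^\gamma(D)^2}{\eps^2}.
\end{equation}

One still has to choose $\gamma$, and no value suits all inputs. Consider the median of $2r+1$ numbers in $[0,1]$. If all of them are zero, the smooth sensitivity is $e^{-\gamma r}$, so a larger $\gamma$ brings an exponential gain. If $r$ of them are one and the rest are zero, it is $1$ for every $\gamma$. Then any $\gamma>0$ is worse than the Laplace mechanism, and the variance diverges as $\gamma\to\eps/2$. The privacy proof does not allow $\gamma$ to depend on the data. Can we do as well as the best $\gamma$ on each input and still keep the leading constant in \eqref{eq:HT}?

We show that we can. Our \emph{warped Laplace mechanism} draws one Laplace variable and passes it through a monotone function computed from the data. Its only parameter is $\eps$.

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
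There is an $\eps$-DP mechanism $M$ with symmetric noise such that, for every dataset $D$ and every $0\le\gamma<\eps$, the error $|M(D)-q(D)|$ is stochastically dominated by
\[
\frac{1}{(1-\gamma/\eps)(1+\gamma/(2\eps))}\cdot
\left|\pp\left(\frac{\SmS_q^\gamma(D)}{\gamma},\frac\eps\gamma\right)\right|,
\]
where $\gamma=0$ stands for the Laplace mechanism. Thus its variance is bounded by \eqref{eq:HT} for all small $\gamma/\eps$ simultaneously. For small $\eps$, every mechanism with a guarantee of this form loses a factor $1+\Omega(\gamma/\eps)$.
\end{theorem}

The factor is $1$ at $\gamma=0$. It is at most $1.6$ on the whole range $\gamma<\eps/2$ where $\pp$ has finite variance. For $\eps\ge3$, the sharper factor in Theorem~\ref{thm:main} is below $1$ for all $0<\gamma\le\eps/2$.

The mechanism can also do better than the best $\gamma$. Suppose that the local sensitivity is constant up to distance $r$ from $D$ and then doubles. Compared with Laplace noise scaled to the \emph{local} sensitivity, tuned $\pp$ loses a factor $1+\Omega(1/(\eps r))$, while we lose $1+e^{-(1-o(1))\eps r}$. On the all-zero input to the median with $\eps\le1$, every symmetric noise distribution for smooth sensitivity has, for every $\gamma$, at least $\eps r/6$ times our variance. We prove both statements in Appendix~\ref{app:others}.

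Our results concern real-valued queries. Our factor diverges as $\gamma\to\eps$, and we do not know whether this is necessary. As in \cite{HT}, the limiting distribution is Laplace, whose variance is optimal only as $\eps\to0$ \cite{GV}.

\subsubsection*{Warping vs.\ the Exponential Mechanism}
The ladder mechanism \cite{ladder}, the inverse sensitivity mechanism \cite{AD1,AD2} and Durfee's piecewise Laplace mechanism \cite{Durfee} also need no smoothness parameter. They instantiate the exponential mechanism, which reserves half of the privacy budget for a normalizing constant. When the query can move by $\Delta$ per step in both directions, the piecewise Laplace mechanism adds $\Lap(2\Delta/\eps)$ \cite[Section 4.1]{Durfee}. It therefore misses \eqref{eq:HT} by a factor of $4$. Our mechanism adds exactly $\Lap(\Delta/\eps)$ in this case. On the other hand, inverse sensitivity uses the query values near $D$, and not only the local sensitivities, so it can be more accurate on other inputs.

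\subsection{Technical Overview}
We release $q(D)+Q_D(T)$ for $T\sim\Lap(1)$, so there is no normalizing constant to pay for. To build $Q_D$, we cut the sensitivity into horizontal layers. A layer that first appears at distance $k$ from $D$ contributes its thickness times $\min(1,e^{-\eps k}\cosh t)/\eps$ to the slope $Q_D'(t)$. A bound on any one smooth sensitivity then bounds $Q_D'$ pointwise, which is why a single mechanism competes with every $\gamma$.

For privacy, we follow \cite{HT} in interpolating between neighboring datasets and integrating an infinitesimal privacy loss. In their setting, only a location and a scale move. In ours, the layers move independently, and the loss includes the change of the Jacobian $Q_D'$. The hyperbolic cosine is chosen so that these contributions add up to a perfect square. If $a$ and $p$ are the weights of the layers whose slope is capped and uncapped, the loss rate is at most
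\[
\frac{a(a+pe^t)+p(ae^{-t}+p\cosh^2t)}{(a+p\cosh t)^2}=1.
\]

The lower bound is a packing argument in the style of \cite{HarT}. For small $\eps$, matching $\pp$ for one $\gamma$ already accounts for almost all of the probability mass at a given dataset. A second value of $\gamma$ forces the total above $1$.

\subsection{Related Work}
Smooth sensitivity and the local sensitivity at distance $k$ are due to \cite{NRS}. Bun and Steinke \cite{BS} proposed several noise distributions for the framework. One of them, intended for concentrated differential privacy, is the hyperbolic sine of a Gaussian; that transformation does not depend on the data. After \cite{HT}, Yamamoto and Shibuya \cite{YS} gave further distributions for pure privacy, including a version of the staircase mechanism \cite{GV}. All these works scale a fixed distribution by the smooth sensitivity for a fixed $\gamma$.

The properties of the sensitivities that we use, listed in \eqref{eq:ladder}, are essentially those of a ladder function \cite{ladder}. They also appear in \cite{AD2,Durfee}.

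\section{Preliminaries}
\subsection{Differential Privacy}
As in \cite{HT}, datasets come with an arbitrary symmetric adjacency relation $\sim$, which induces a distance $d$. A mechanism $M$ is $\eps$-DP if $\Pr[M(D)\in E]\le e^\eps\Pr[M(D')\in E]$ for all $D\sim D'$ and all Borel sets $E$. We write $X\preceq Y$ if $\Pr[X>x]\le\Pr[Y>x]$ for all $x$.

\begin{definition}[\cite{NRS}]
For a real-valued query $q$, an integer $k\ge0$ and $\gamma\ge0$, let
\[
\LS_q(D)=\sup_{D'\sim D}|q(D)-q(D')|,\qquad
A_k(D)=\sup_{d(D,D')\le k}\LS_q(D'),
\]
and let $\SmS_q^\gamma(D)=\sup_ke^{-\gamma k}A_k(D)$. We set $A_{-1}=0$ and $\delta_k=A_k-A_{k-1}$.
\end{definition}
Note that $\SmS_q^0(D)$ is at most the global sensitivity. For $D\sim D'$ we have
\begin{equation}\label{eq:ladder}
A_k(D)\le A_{k+1}(D),\qquad A_k(D')\le A_{k+1}(D),\qquad |q(D)-q(D')|\le A_0(D).
\end{equation}
Our mechanism requires $\sum_ke^{-\eps k}A_k(D)<\infty$ for every $D$. This holds whenever $\SmS_q^\gamma(D)$ is finite for some $\gamma<\eps$.

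It is convenient to rescale the distribution of \cite{HT}. For $\theta=\gamma/\eps\in(0,1)$, the variable $|\pp(S/\gamma,\eps/\gamma)|$ is distributed as $(S/\eps)X_\theta$, where $X_\theta$ has density
\begin{equation}\label{eq:pp}
f_\theta(x)=\frac1{N_\theta}
\begin{cases}
\left(\frac{1-\theta x}{1-\theta}\right)^{1/\theta-1}&0\le x\le1,\\[2mm]
\left(\frac{1+\theta x}{1+\theta}\right)^{-1/\theta-1}&x\ge1,
\end{cases}
\qquad N_\theta=(1-\theta)^{1-1/\theta}+2\theta.
\end{equation}
In particular, $\Pr[X_\theta>1]=(1+\theta)/N_\theta$. We let $X_0=|\Lap(1)|$.

\subsection{Calculus}
We need two standard facts, which we prove in Appendix~\ref{app:deferred}.

\begin{fact}\label{fact:kinks}
Let $g$ be continuously differentiable on a compact interval. Then $|g|$ and $\min(1,g)$ are Lipschitz. Outside a countable set, $(\min(1,g))'=g'\cdot\mathbf 1[g<1]$ and $|g|'=\psi g'$, where $\psi=1$ if $g\ge0$ and $\psi=-1$ otherwise.
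\end{fact}

\begin{fact}\label{fact:limit}
Suppose that $Y_n\to Y$ and $Y_n'\to Y'$ almost surely, and that $\Pr[Y_n\in E]\le e^\eps\Pr[Y_n'\in E]$ for all $n$ and all Borel $E\subseteq\R$. Then the same inequality holds for $Y$ and $Y'$.
\end{fact}

\section{Parameter-Free Smooth Sensitivity Mechanism}

\begin{definition}\label{def:mech}
Let
\[
K(t,s)=\int_0^t\min(1,e^{-s}\cosh u)\,du,\qquad
Q_D(t)=\frac1\eps\sum_{k\ge0}\delta_k(D)\,K(t,\eps k).
\]
The \emph{warped Laplace mechanism} draws $T\sim\Lap(1)$ and releases $M(D)=q(D)+Q_D(T)$.
\end{definition}

The function $K$ is odd in $t$. With $t_s=\arcosh(\max(1,e^s))$, we have for $t\ge0$
\[
K(t,s)=e^{-s}\sinh(\min(t,t_s))+(t-t_s)_+ .
\]
Given the $A_k$, each nonzero term thus takes a constant number of elementary function evaluations. The proof of the next lemma is in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:defined}
The function $Q_D$ is finite, odd and continuously differentiable, and
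\[
\eps Q_D'(t)=\sum_{k\ge0}\delta_k(D)\min(1,e^{-\eps k}\cosh t)\ge\LS_q(D).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\eps>0$, the warped Laplace mechanism $M$ is $\eps$-DP and its noise is symmetric. The following bounds hold for every dataset $D$, where $\theta=\gamma/\eps$.
\begin{enumerate}
\item[(i)] For every $0\le\gamma<\eps$,
\[
|M(D)-q(D)|\preceq\lambda\,\frac{\SmS_q^\gamma(D)}{\eps}X_\theta,\qquad
\lambda=\frac{e^\eps-1}{(e^\eps-e^\gamma)(1+\theta/2)}\le\frac1{(1-\theta)(1+\theta/2)}.
\]
\item[(ii)] For every $0\le\gamma<\eps/2$,
\[
\Var(M(D))\le\frac{1}{(1-\theta)^3(1-2\theta)}\cdot\frac{2\SmS_q^\gamma(D)^2}{\eps^2}.
\]
\item[(iii)] With $A_k=A_k(D)$,
\[
\Var(M(D))\le\frac2{\eps^2}\Bigg(\LS_q(D)^2+\sum_{k\ge1}\Big(1+\frac{\eps k}2\Big)^2e^{-\eps k}\,(A_k^2-A_{k-1}^2)\Bigg).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The noise is symmetric because $Q_D$ is odd. Parts (ii) and (iii) are Lemma~\ref{lem:variance}. For (i), define $R_\theta$ by $\Pr[X_\theta>R_\theta(t)]=e^{-t}$ and $R_\theta(0)=0$, so that $R_\theta(|T|)$ is distributed as $X_\theta$. Lemmas~\ref{lem:slope} and~\ref{lem:pp} give $Q_D'\le\lambda(\SmS_q^\gamma(D)/\eps)R_\theta'$ on $[0,\infty)$, as well as the bound on $\lambda$. Integrating from $0$ to $|T|$ proves (i).

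For privacy, fix $D\sim D'$. By \eqref{eq:ladder}, the value $H=\sup_kA_k\in[0,\infty]$ is the same for both datasets. If $H=0$, both outputs are the same constant. Otherwise, for $0\le h<H$ let $k_D(h)=\min\{k:A_k(D)>h\}$. This equals $k$ exactly on $[A_{k-1}(D),A_k(D))$, so
\[
Q_D(t)=\frac1\eps\int_0^HK(t,\eps k_D(h))\,dh,
\]
and likewise for $D'$. By \eqref{eq:ladder}, $|k_D(h)-k_{D'}(h)|\le1$. Both values are zero for $h<h_0=\min(A_0(D),A_0(D'))$, and $|q(D)-q(D')|\le h_0$.

Truncate both integrals at $A_n(D)$, with $n$ large enough that $A_n(D)>0$. Since $K(t,0)=t$, the range $[0,h_0)$ contributes $(h_0/\eps)t$ to each. The range $[h_0,A_n(D))$ splits into finitely many intervals on which $k_D$ and $k_{D'}$ are constant. Hence Lemma~\ref{lem:privacy}, with $m_0=h_0/\eps$, applies to the truncated outputs. Letting $n\to\infty$ and using Fact~\ref{fact:limit} completes the proof.
\end{proof}

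We have $\lambda<1$ exactly when $\frac{e^\gamma-1}{\gamma(e^\eps-e^\gamma)}<\frac1{2\eps}$, for $\gamma>0$. The left side increases with $\gamma$, and at $\gamma=\eps/2$ the condition reads $e^{-\eps/2}<1/4$. So for $\eps\ge3$, the mechanism strictly improves on $\pp$ for all $0<\gamma\le\eps/2$ at once.

The proofs use only \eqref{eq:ladder}, so the $A_k$ may be replaced by any upper bounds with these properties. For example, if we can only compute the smooth sensitivities for $\gamma_1,\dots,\gamma_m<\eps$, we may use $\min_i\SmS_q^{\gamma_i}(D)e^{\gamma_ik}$. Then (i) and (ii) hold for these values of $\gamma$.

\subsection{Proving Privacy}
The next lemma handles finitely many layers. The algebraic part of its proof is Lemma~\ref{lem:square}.

\begin{lemma}\label{lem:privacy}
Let $m_0,\dots,m_n\ge0$, not all zero. Let $|\mu-\mu'|\le\eps m_0$, and let $s_i,s_i'\ge0$ satisfy $|s_i-s_i'|\le\eps$. Then the densities of
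\[
\mu+m_0T+\sum_{i=1}^nm_iK(T,s_i)\qquad\text{and}\qquad\mu'+m_0T+\sum_{i=1}^nm_iK(T,s_i')
\]
are within a factor $e^\eps$ of each other at every point.
\end{lemma}

\begin{proof}
For $\tau\in[0,\eps]$, let $\mu(\tau)$ and $s_i(\tau)$ interpolate linearly between the two sets of parameters. With a dot for $d/d\tau$, we have $|\dot\mu|\le m_0$ and $|\dot s_i|\le1$. Put
\[
Y(\tau,t)=\mu(\tau)+m_0t+\sum_im_iK(t,s_i(\tau)).
\]
The function $K$ is continuously differentiable on $\R^2$, with
\[
\partial_sK(t,s)=-\sgn(t)\,e^{-s}\sinh(\min(|t|,t_s)),\qquad|\partial_sK|\le1.
\]
The derivative $\partial_tY$ is bounded below by a positive constant. So for fixed $y\in\R$, the equation $Y(\tau,t)=y$ has a unique solution $t=t(\tau)$, which is continuously differentiable by the implicit function theorem. The density of $Y(\tau,T)$ at $y$ is $\frac12e^{-\Lambda(\tau)}$, where
\[
\Lambda=|t|+\log W,\qquad W=\partial_tY=m_0+\sum_im_i\min(1,e^{-s_i}\cosh t).
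\]
The function $\Lambda$ is Lipschitz, so it suffices to show that $|\dot\Lambda|\le1$ almost everywhere.

Fix $\tau$ outside the countable exceptional sets of Fact~\ref{fact:kinks}. Let $I=\{i\ge1:e^{-s_i}\cosh t<1\}$, let $J=\{1,\dots,n\}\setminus I$, and set
\begin{align*}
a&=m_0+\sum_{i\in J}m_i,& u&=\dot\mu+\sum_{i\in J}m_i\dot s_i\,\partial_sK(t,s_i),\\
p&=\sum_{i\in I}m_ie^{-s_i},& v&=-\sum_{i\in I}m_i\dot s_ie^{-s_i}.
\end{align*}
Then $|u|\le a$, $|v|\le p$ and $W=a+p\cosh t$. For $i\in I$ we have $\partial_sK(t,s_i)=-e^{-s_i}\sinh t$, so $\partial_\tau Y=u+v\sinh t$. Differentiating $Y(\tau,t(\tau))=y$ and the definition of $W$ gives
\[
\dot t=-\frac{u+v\sinh t}W,\qquad\dot W=v\cosh t+p\,\dot t\sinh t.
\]
Let $\psi=1$ if $t\ge0$ and $\psi=-1$ otherwise. Since $\dot\Lambda=\psi\dot t+\dot W/W$,
\[
W^2\dot\Lambda=vW\cosh t-(u+v\sinh t)(\psi W+p\sinh t).
\]
The right side is unchanged when $t$, $u$ and $\psi$ are all negated. We may thus assume that $t\ge0$ and $\psi=1$, and Lemma~\ref{lem:square} gives $|\dot\Lambda|\le1$.
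\end{proof}

\begin{lemma}\label{lem:square}
If $t\ge0$, $|u|\le a$, $|v|\le p$ and $W=a+p\cosh t$, then
\[
\big|vW\cosh t-(u+v\sinh t)(W+p\sinh t)\big|\le W^2.
\]
\end{lemma}

\begin{proof}
Since $W+p\sinh t=a+pe^t$, the expression equals
\[
-u(a+pe^t)+v\big(ae^{-t}+p(1-\sinh t\cosh t)\big).
\]
Both $1$ and $\sinh t\cosh t$ lie in $[0,\cosh^2t]$, so they differ by at most $\cosh^2t$. The absolute value of the expression is therefore at most
\[
a^2+ap(e^t+e^{-t})+p^2\cosh^2t=W^2.\qedhere
\]
\end{proof}

\subsection{Properties of the Warped Laplace Distribution}
We fix $D$ and $0\le\gamma<\eps$, and write $\theta=\gamma/\eps$, $S=\SmS_q^\gamma(D)$ and $\kappa=(e^\eps-1)/(e^\eps-e^\gamma)$. The bounds involving $S$ are trivial if $S=\infty$.

\begin{lemma}\label{lem:slope}
We have $\kappa\le1/(1-\theta)$, and $Q_D'(t)\le\kappa(S/\eps)\cosh^\theta t$ for all $t$.
\end{lemma}

\begin{proof}
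Convexity gives $e^\gamma-1\le\theta(e^\eps-1)$, which is the first claim. By Lemma~\ref{lem:defined}, $\eps Q_D'(t)=\phi(\cosh t)$ for $\phi(z)=\sum_k\delta_k\min(1,ze^{-\eps k})$. At $z=e^{\eps j}$ with $j\ge0$ an integer, summation by parts and $A_k\le Se^{\gamma k}$ give
\[
\phi(z)=(1-e^{-\eps})\sum_{i\ge0}e^{-\eps i}A_{j+i}\le\frac{1-e^{-\eps}}{1-e^{\gamma-\eps}}\,Se^{\gamma j}=\kappa Sz^\theta.
\]
Between consecutive such points, $\phi$ is affine and $z^\theta$ is concave. So the bound holds for all $z\ge1$.
\end{proof}

\begin{lemma}\label{lem:pp}
For $t\ge0$, we have $R_\theta'(t)\ge(1+\theta/2)\cosh^\theta t$.
\end{lemma}

\begin{proof}
Since $R_0(t)=t$, we may assume $\theta>0$. Let $c=1+\theta/2$ and $x=R_\theta(t)$. Differentiating $\Pr[X_\theta>R_\theta(t)]=e^{-t}$ and integrating \eqref{eq:pp}, we get
\[
R_\theta'(t)=\frac{\Pr[X_\theta>x]}{f_\theta(x)}=
\begin{cases}
1-\theta x+2\theta f_\theta(1)/f_\theta(x)&x\le1,\\
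1+\theta x&x\ge1.
\end{cases}
\]

Suppose first that $x\le1$. On $[0,1]$ we have $(\log f_\theta)'\ge-1$. Hence $f_\theta(1)/f_\theta(x)\ge e^{x-1}\ge(1+x)^2/4$, where the last step uses $e^w\ge1+w$ at $w=(x-1)/2$. It follows that $R_\theta'(t)\ge c+\theta x^2/2$. In particular, $ct\le x\le1$. Setting $z=\theta t^2/2$, we obtain
\[
R_\theta'(t)\ge c(1+cz),\qquad z\le\frac{\theta}{2c^2}\le1-\frac1c.
\]
The claim follows because $\cosh^\theta t\le e^z\le1+z/(1-z)\le1+cz$.

Once $x\ge1$, the logarithmic derivative of $R_\theta'$ is $\theta$, while that of $\cosh^\theta t$ is $\theta\tanh t\le\theta$. So the inequality persists.
\end{proof}

\begin{lemma}\label{lem:variance}
The variance bounds (ii) and (iii) of Theorem~\ref{thm:main} hold.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slope}, $|Q_D(T)|\le\frac{S}{(1-\theta)\eps}\int_0^{|T|}e^{\theta u}\,du$. For $\theta<1/2$, the integral has second moment $2/((1-\theta)(1-2\theta))$. This proves (ii).

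For (iii), fix $t\ge0$. Let $G$ be a nonnegative integer random variable with $\Pr[G\ge k]=\min(1,e^{-\eps k}\cosh t)$. Then $\eps Q_D'(t)=\E A_G$, so
\[
\eps^2Q_D'(t)^2\le\E A_G^2\le\sum_{k\ge0}(A_k^2-A_{k-1}^2)\min(1,e^{t-\eps k}).
\]
By the Cauchy--Schwarz inequality and Tonelli's theorem,
\[
\E\,Q_D(T)^2\le\E\Big[|T|\int_0^{|T|}Q_D'(t)^2\,dt\Big]=\int_0^\infty(1+t)e^{-t}Q_D'(t)^2\,dt.
\]
The bound follows by combining these inequalities with
\[
\int_0^\infty(1+t)e^{-t}\min(1,e^{t-s})\,dt=e^{-s}\Big(s+\frac{s^2}2\Big)+e^{-s}(s+2)=2\Big(1+\frac s2\Big)^2e^{-s}.\qedhere
\]
\end{proof}

These bounds also give convergence to the Laplace distribution. Suppose that $\LS_q(D)>0$ and let $Z=\eps Q_D(T)/\LS_q(D)$. By Lemma~\ref{lem:defined}, $ZT\ge T^2$, so $\E(Z-T)^2\le\E Z^2-2$. Hence $Z\to T$ in mean square along any sequence of instances on which the sum in (iii) is $o(\LS_q(D)^2)$.

\subsection{The Price of Not Choosing $\gamma$}
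We now show that the order of $\lambda-1$ in Theorem~\ref{thm:main}(i) is optimal. The result covers all mechanisms, including biased ones. It uses a specially constructed adjacency relation, and it concerns stochastic domination rather than variance alone.

\begin{theorem}\label{thm:lower}
There is $\theta_0>0$ such that for all $0<\theta<\theta_0$ and $0<\eps\le\theta/1000$, some query $q$ has the following property. If an $\eps$-DP mechanism $M$ satisfies
\[
|M(D)-q(D)|\preceq\lambda\,\frac{\SmS_q^\gamma(D)}\eps X_{\gamma/\eps}
\]
for all $D$ and both $\gamma\in\{\theta\eps,\theta\eps/2\}$, then $\lambda>1+\theta/200$.
\end{theorem}

\begin{proof}
The datasets are the triples $(\mu,a,b)\in\R^3$, and the query is $\mu$. Let $\sigma=e^{\theta\min(a,b/2)}$. Two datasets are adjacent if
\[
|a-a'|\le\eps,\qquad|b-b'|\le\eps,\qquad|\mu-\mu'|\le\eps e^{\theta\eps}\min(\sigma,\sigma').
\]
The local sensitivity is $\eps e^{\theta\eps}\sigma$. Therefore $\SmS_q^{\theta\eps}\le\eps e^{\theta\eps}e^{\theta a}$ and $\SmS_q^{\theta\eps/2}\le\eps e^{\theta\eps}e^{\theta b/2}$. With $\lambda'=\lambda e^{\theta\eps}$, the error at $(\mu,a,b)$ is dominated both by $\lambda'e^{\theta a}X_\theta$ and by $\lambda'e^{\theta b/2}X_{\theta/2}$.

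\emph{The packing inequality.} A \emph{walk} is a continuous path from $D_0=(0,0,3)$ along which $a$ and $b$ change at speed at most $1$ and $\mu$ increases at speed $\sigma$. Along a walk, $\log\sigma$ is $\theta$-Lipschitz, so points at most $\eps$ apart in time are adjacent. A walk of duration $\ell$ thus ends within distance $\lceil\ell/\eps\rceil$ of $D_0$.

For each $y\ge0$, we will choose a walk ending at some $(y,a,b)$, and let $g(y)$ be one of the two values
\[
e^{-\ell}e^{-\theta a}f_\theta(0),\qquad e^{-\ell}e^{-\theta b/2}f_{\theta/2}(0).
\]
Group privacy and the accuracy at the endpoint give
\[
\liminf_{h\downarrow0}\frac{\Pr[|M(D_0)-y|\le h]}h\ge\frac{e^{-\eps}g(y)}{\lambda'}.
\]
The mirrored walk gives the same bound at $-y$. For each $h$, the ratio on the left integrates to $2$ over $y\in\R$. Fatou's lemma therefore yields
\begin{equation}\label{eq:packing}
\lambda'\ge e^{-\eps}\int_0^\infty g(y)\,dy.
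\end{equation}

\emph{The walks.} For $y\le1$, keep $b=3$ and lower $a$ at unit speed until $\sigma=1-\theta y$. This walk ends at $\mu=y$, and the first value is $g(y)=(1-\theta y)^{1/\theta-1}f_\theta(0)=f_\theta(y)$.

The other walks are indexed by $r>0$ and have two stages. In the first stage, raise $a$ from $0$ to $r$ at unit speed. If $r\le1$, keep $b=3$. If $r>1$, move $b$ linearly to $\min(2r,r+3)$, which requires speed at most $1$. In every case, the value of $\sigma$ at time $\rho\le r$ is
\[
\sigma_\rho=e^{\theta\min(\rho,(\rho+3)/2)}.
\]
Indeed, for $r\le3$ we have $a\le b/2$ at both ends of the stage and hence throughout, and for $r>3$ we have $b=\rho+3$.

In the second stage, if $r\le1$, lower $a$ at unit speed and put $\eta=\theta$. If $r>1$, then $b/2\le a$; lower $b$ at unit speed and put $\eta=\theta/2$. Either way, $\log\sigma$ decreases at rate $\eta$. Stop when $\sigma=(1-\eta)\sigma_r$. This stage lasts $-\log(1-\eta)/\eta$ and increases $\mu$ by $\sigma_r$. Taking the value that involves $f_\eta$, we get
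\[
y(r)=\sigma_r+\int_0^r\sigma_\rho\,d\rho,\qquad
g(y(r))=\frac{e^{-r}(1-\eta)^{1/\eta}f_\eta(0)}{(1-\eta)\sigma_r}=\frac{e^{-r}}{N_\eta\,\sigma_r}.
\]

\emph{The total mass.} The function $y(r)$ increases continuously from $1$ to $\infty$. Its derivative is $(1+\theta)\sigma_r$ for $r<3$ and $(1+\theta/2)\sigma_r$ for $r>3$. Hence
\begin{align*}
\int_0^\infty g&=1-\frac{1+\theta}{N_\theta}+\frac{(1+\theta)(1-e^{-1})}{N_\theta}+\frac{(1+\theta)(e^{-1}-e^{-3})+(1+\theta/2)e^{-3}}{N_{\theta/2}}\\
&=1+\frac{1+\theta}{e}\Big(\frac1{N_{\theta/2}}-\frac1{N_\theta}\Big)-\frac{\theta}{2e^3N_{\theta/2}}.
\end{align*}
Since $N_\theta=e+(2-e/2)\theta+O(\theta^2)$, this equals $1+c_0\theta+O(\theta^2)$, where
\[
c_0=e^{-3}\Big(1-\frac e4-\frac1{2e}\Big)>0.0067.
\]
By \eqref{eq:packing} and $\eps\le\theta/1000$, we conclude that $\lambda\ge1+0.0057\,\theta-O(\theta^2)$. This exceeds $1+\theta/200$ for small $\theta$.
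\end{proof}

\appendix
\section{Deferred Proofs}\label{app:deferred}

\begin{proof}[Proof of Fact~\ref{fact:kinks}]
Both functions are compositions of $g$ with a $1$-Lipschitz function. The formulas are clear where $g\notin\{0,1\}$. Where $g'=0$, both compositions have derivative zero. Each remaining point is isolated in $g^{-1}(\{0,1\})$, so there are only countably many.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:limit}]
Dominated convergence gives $\E\chi(Y)\le e^\eps\,\E\chi(Y')$ for every bounded continuous $\chi\ge0$. The indicator of a closed set is a decreasing limit of such functions, so the inequality holds for closed sets. Inner regularity extends it to Borel sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defined}]
The terms of the stated series are continuous, even and nonnegative, and the first is $\LS_q(D)$. The $k$-th is at most $e^{-\eps k}A_k(D)\cosh t$, so the series converges locally uniformly. Integrating it term by term gives $\eps Q_D$.
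\end{proof}

\section{Other Mechanisms for Smooth Sensitivity}\label{app:others}
Here we prove the two separations stated in the introduction.

\begin{claim}
Suppose that $A_k(D)=\Delta$ for $0\le k<r$ and $A_k(D)=2\Delta$ for $k\ge r$, where $\eps r\ge2$. Let $V=2\Delta^2/\eps^2$. The warped Laplace mechanism has variance at most $(1+3(1+\eps r/2)^2e^{-\eps r})V$. For every $\gamma$, $\pp$ has variance at least $(1+1/(2\eps r))V$.
\end{claim}

\begin{proof}
The first bound is Theorem~\ref{thm:main}(iii). By Lemma~\ref{lem:pp}, the standard deviation of $\pp$ is at least $(1+\theta/2)\max(1,2e^{-\gamma r})\sqrt V$. If $\gamma r\ge1/2$, the first factor is at least $1+1/(4\eps r)$. Otherwise, the second is at least $2e^{-1/2}>1+1/(4\eps r)$.
\end{proof}

To compare with arbitrary noise distributions, we use a standard group privacy argument; see \cite{AD1} for related bounds. It also shows that the decay rate $e^{-\eps k}$ in Theorem~\ref{thm:main}(iii) is optimal for symmetric noise, as is the leading constant when $\eps\to0$.

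\begin{claim}\label{claim:profile}
Let $0=a_{-1}\le a_0\le a_1\le\cdots$. There are a query $q$ and a dataset $D$ with $A_k(D)=a_k$ for all $k$, such that every $\eps$-DP mechanism $M$ whose error has median zero on every input satisfies
\[
\E(M(D)-q(D))^2\ge\frac{e^\eps+1}{(e^\eps-1)^2}\sum_{k\ge0}e^{-\eps k}(a_k^2-a_{k-1}^2).
\]
\end{claim}

\begin{proof}
Let the datasets be the integers, with consecutive integers adjacent. Put $B_k=\sum_{0\le j<k}a_j$, $q(\pm k)=\pm B_k$ and $D=0$. Then $\LS_q(\pm k)=a_k$. By group privacy, the events $M(0)\ge B_k$ and $M(0)\le-B_k$ each have probability at least $e^{-\eps k}/2$. Thus $B_G\preceq|M(0)|$, where $\Pr[G\ge k]=e^{-\eps k}$.

Now $B_G=\sum_k(a_k-a_{k-1})(G-k)_+$, and memorylessness gives
\[
\E[(G-j)_+(G-k)_+]\ge e^{-\eps\max(j,k)}\,\E G^2.
\]
Expand $\E B_G^2$, group the terms by $\max(j,k)$, and use $\E G^2=(e^\eps+1)/(e^\eps-1)^2$.
\end{proof}

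\begin{claim}
Let $\eps\le1$ and $\gamma\ge0$. Let $Z$ be any random variable with median zero such that adding the noise $\SmS_q^\gamma(D)Z$ is $\eps$-DP for every query. Consider the median of $2r+1$ numbers in $[0,1]$, where adjacent datasets differ in one number. On the all-zero input, this mechanism has mean squared error at least $re^{-\eps r}/\eps$, while the warped Laplace mechanism has variance at most $6e^{-\eps r}/\eps^2$.
\end{claim}

\begin{proof}
Apply Claim~\ref{claim:profile} with $a_k=e^{\gamma k}$, for which $\SmS_q^\gamma(0)=1$. If $\gamma\ge\eps/2$, we get $\E Z^2=\infty$. Otherwise, with $x=\eps-2\gamma$,
\[
\E Z^2\ge\frac{e^\eps+1}{(e^\eps-1)^2}\cdot\frac{1-e^{-\eps}}{1-e^{-x}}\ge\frac{e^{-\eps}}{\eps x}\ge\frac1{e\eps x}.
\]
On the all-zero input to the median, $A_k=0$ for $k<r$ and $A_k=1$ for $k\ge r$. The smooth sensitivity is $e^{-\gamma r}$, so the mean squared error is at least $e^{-\eps r}e^{xr}/(e\eps x)$. Since $e^{xr}\ge exr$, the first bound follows.

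Our noise on this input is $K(T,s)/\eps$ with $s=\eps r$. We have $K(t,s)\le e^{t-s}$ for $0\le t\le s$, and $K(t,s)\le1+t-s$ for $t\ge s$. These two ranges contribute at most $e^{-s}$ and $5e^{-s}$ to $\E K(T,s)^2$, which proves the second bound.
\end{proof}

\end{document}
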